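\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\I}{\mathcal I}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Pc}{\mathcal P}
\newcommand{\En}{\mathcal E}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Normal mixtures with random mean and variance\\
\large Sharp conditions for identifiability when the mean is unbounded}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study normal mixtures whose mean and standard deviation are confined to known closed sets $\I$ and $\Sc$. We classify all the models in which $\Sc$ has positive Lebesgue measure. The mixing distribution is identifiable if and only if either $\I$ has at most two points, or $\Sc$ contains no interval and $\limsup_{|x|\to\infty}\dist(x,\I)/|x|=1$. For means in a lattice $h\Z$ and a discrete set of scales we find a sharp density threshold. In particular, with standard deviations $\sigma/\sqrt j$, $j=1,2,\dots$, the model is identifiable if and only if $\pi\sigma^2\le h^2$. In an identifiable model that permits both zero and positive variances, the generalized maximum likelihood estimator is consistent if and only if $\I$ has Lebesgue measure zero.
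\end{abstract}

\section{Introduction}

\citet{Teicher} noted that a mixture of normal distributions need not determine its mixing distribution when the mean and the variance are both mixed. The simplest example is $N(0,2)$, which is a single normal law and also a mixture of the laws $N(x,1)$. This example uses every real mean. One may ask how much has to be known about the mean in order to exclude all such examples.

\citet{Ritov} studied the question with the mean in a set $\I$ and the standard deviation in a set $\Sc$. His Theorem 1 states that the model is unidentifiable when $\I=\R$ and $\Sc$ is an interval, and identifiable when the mean is bounded and symmetric. He went on to show that the generalized maximum likelihood estimator (GMLE) of \citet{KW} can be inconsistent. The positive statement needs a restriction on $\Sc$. Indeed, \citet{Le} deduced from the heat equation that no parameter set with an interior point is identifiable; see also Remark \ref{rem:sym}.

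The strongest results known to us are those of \citet{NN}, who describe the null space of the mixing operator on compact subsets of $\R\times(0,\infty)$. By their Theorem 3.1, such a set is identifiable if its projection on the scale axis has empty interior. This gives a valid form of Ritov's statement for compact $\I$ and compact nowhere dense $\Sc\subset(0,\infty)$. It does not cover unbounded means, or scales that approach $0$ or $\infty$.

In this note we find the exact condition that replaces boundedness of the mean. Put
\[
\theta(\I)=\limsup_{|x|\to\infty}\frac{\dist(x,\I)}{|x|}\in[0,1].
\]
If $\theta(\I)=1$, every closed nowhere dense $\Sc$ gives an identifiable model. If $\theta(\I)<1$, no closed $\Sc$ of positive measure does. This leads to a complete classification of the models in which $\Sc$ has positive measure (Theorem \ref{th:ident}).

When $\theta(\I)<1$ and $\Sc$ has measure zero, both answers occur. For a lattice $\I=h\Z$ we show that the transition takes place when the precisions $s^{-2}$ have density $h^2/\pi$. For equally spaced precisions we also decide the critical case (Theorem \ref{th:lattice}). These failures with nowhere dense $\Sc$ are invisible to the compact theory, since every submodel with bounded means is identifiable. Finally, we determine when Ritov's inconsistency occurs in an identifiable model (Theorem \ref{th:gmle}).

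\section{On identifiability when the mean is unbounded}

Let $Y=X+S\varepsilon$, where $\varepsilon\sim N(0,1)$ is independent of $(X,S)\sim\Pi$. Throughout, $\I\subseteq\R$ and $\Sc\subseteq[0,\infty)$ are closed and non-empty, and $\Pc(\I,\Sc)$ is the set of distributions on $\I\times\Sc$. The model is \emph{identifiable} if different members of $\Pc(\I,\Sc)$ give different laws of $Y$. Lebesgue measure is denoted by $|\cdot|$, and $C$ is a constant that may change from line to line.

It is convenient to use the variance $v=s^2$, which ranges over $T=\{s^2:s\in\Sc\}$. Call a finite signed measure $\mu$ on $\R\times[0,\infty)$ \emph{null} if $\int N(x,v)\,d\mu(x,v)=0$, that is,
\begin{equation}\label{null}
\int e^{i\omega x-\omega^2v/2}\,d\mu(x,v)=0,\qquad\omega\in\R.
\end{equation}
The positive and negative parts of a null measure have equal mass. Hence the model is identifiable if and only if $\I\times T$ carries no non-zero null measure.

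For a real continuous $f$ that vanishes at infinity, let $\psi_f(x,v)=Ef(x+\sqrt v\,\varepsilon)$. This is a bounded solution of the heat equation. We produce null measures by the duality between observation and control.

\begin{lem}\label{lem:dual}
Let $K\subset\R\times[0,v_1]$ be closed, $v_1<\infty$, and let $z\in\R\times[0,\infty)$. If $|\psi_f(z)|\le C\sup_K|\psi_f|$ for all $f$, then $\delta_z-\nu$ is null for some finite signed measure $\nu$ on $K$.
\end{lem}
\begin{proof}
The map $\psi_f|_K\mapsto\psi_f(z)$ is a well defined bounded functional on a subspace of $C_0(K)$. Extend it by the Hahn--Banach theorem and represent the extension by a measure.
\end{proof}

We shall use the classical bound on the cost of fast boundary control of the heat equation \citep{Seidman,TT}, in the following form. There is an absolute $C$ such that, for $0<u\le2$ and every bounded sequence $(b_k)$,
\begin{equation}\label{window}
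\sum_{k\ge1}k^{-2}|b_k|^2e^{-2k^2u}\le e^{C/u}\int_0^u\Bigl|\sum_{k\ge1}b_ke^{-k^2t}\Bigr|^2dt.
\end{equation}
It gives regularity of $\psi_f$ in $v$ in terms of its size at just three means.

\begin{lem}\label{lem:three}
Let $a<x<b$, $L=b-a$, $R=\min(x-a,b-x)$, $t_1\ge0$ and $0<\tau\le L^2$. Suppose $|\psi_f|\le M$ on $\{a,x,b\}\times[t_1,t_1+\tau]$. Then, for $0<t\le\tau$,
\[
\psi_f(x,t_1+t)=D(t)+H(t),\qquad |D(t)|\le2M,\qquad|H(t)|\le2Me^{-R^2/2t}.
\]
Here $D(z)=\sum_{k\ge1}b_ke^{-\pi^2k^2z/2L^2}$ with $(b_k)$ real and bounded, and, for an absolute $C_0$,
\[
|D(z)|\le Me^{C_0L^2/\tau},\qquad\re z\ge\tau/2.
\]
If $x=(a+b)/2$, then $b_k=0$ for even $k$, and $H$ is the convolution of a function bounded by $M$ with a probability density that depends only on $L$.
\end{lem}
\begin{proof}
Let $Z$ be a Brownian motion started at $x$, and let $\rho$ be its exit time from $(a,b)$. Optional stopping gives the decomposition with
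\[
D(t)=E\bigl[\psi_f(Z_t,t_1);\rho>t\bigr],\qquad
H(t)=E\bigl[\psi_f(Z_\rho,t_1+t-\rho);\rho\le t\bigr].
\]
We have $|H(t)|\le MP(\rho\le t)\le M\min(1,2e^{-R^2/2t})$, and so $|D(t)|\le2M$. The series for $D$ is the sine expansion for the Dirichlet problem on $(a,b)$, evaluated at $x$. At the midpoint the even terms vanish, and $Z_\rho$ is independent of $\rho$, which gives the last assertion.

Put $u=\pi^2\tau/8L^2$. For $\re z\ge\tau/2$, the Cauchy--Schwarz inequality and \eqref{window} give
\[
|D(z)|\le\sum|b_k|e^{-2k^2u}\le\bigl(4M^2ue^{C/u}\bigr)^{1/2}\Bigl(\sum k^2e^{-2k^2u}\Bigr)^{1/2}\le Me^{C_0L^2/\tau}.\qedhere
\]
\end{proof}

\citet{NN} split a null measure across a gap of $T$ by the uncertainty principle of \citet{Hardy}. We follow their idea, but need a version in which decay is known only on a sparse sequence of intervals.

\begin{lem}\label{lem:hardy}
Let $0<\gamma<\beta$, $A_n\ge1$ and $B_n/A_n\to\infty$. Suppose $W$ is entire, $|W(x+iy)|\le Ce^{y^2/2\beta}$ everywhere, and $|W(x)|\le Ce^{-x^2/2\gamma}$ on $\bigcup_n[\sqrt{A_n},\sqrt{B_n}]$. Then $W\equiv0$.
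\end{lem}
\begin{proof}
Take $C=1$ and put $\kappa=1/(2\gamma)-1/(2\beta)$. The function $V(\zeta)=\log|W(\sqrt\zeta)e^{\zeta/2\beta}|$ is subharmonic in the upper half-plane. It satisfies $V(\zeta)\le(\re\sqrt\zeta)^2/2\beta$, and $V(t)\le-\kappa t$ on $[A_n,B_n]$.

Let $P_n$ be the Poisson integral of $t\mathbf 1(A_n\le t\le B_n)$, and consider $V+\kappa P_n$ on the upper half-disc of radius $B_n$. Its boundary values are at most $A_n/2\beta$ on the diameter and at most $B_n/2\gamma$ on the arc. The harmonic measure of the arc is at most $2|\zeta|/B_n$. Hence
\[
V(\zeta)\le\frac{A_n}{2\beta}+\frac{|\zeta|}{\gamma}-\kappa P_n(\zeta).
\]
For $z$ in a fixed closed disc inside the open first quadrant,
\[
P_n(A_nz^2)=\frac{A_n}{\pi}\int_1^{B_n/A_n}\frac{t\im z^2}{|t-z^2|^2}\,dt\ge cA_n\log(B_n/A_n),\qquad c>0.
\]
Thus $U_n(z)=A_n^{-1}\log|W(\sqrt{A_n}z)|\to-\infty$ uniformly on that disc. Since $U_n(z)\le|z|^2/2\beta$ everywhere, the three circles theorem gives $U_n\to-\infty$ uniformly on $|z|\le1$. As $A_n\ge1$, $W$ vanishes on the unit disc.
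\end{proof}

Here is the classification. The first part and the ``only if'' in the second are elementary and are included for completeness. \citet{NN} also give an unidentifiable support with three branches.

\begin{thm}\label{th:ident}
Consider the model $\Pc(\I,\Sc)$.
\begin{enumerate}
\item If $\I$ has at most two points, the model is identifiable.
\item If $\I$ has at least three points and $\theta(\I)=1$, the model is identifiable if and only if $\Sc$ has empty interior.
\item If $\theta(\I)<1$ and $|\Sc|>0$, the model is not identifiable.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Part 1.} For a measure on $\{x_1,x_2\}\times T$, equation \eqref{null} reads $e^{i\omega x_1}M_1(\omega^2/2)+e^{i\omega x_2}M_2(\omega^2/2)=0$, where $M_j$ is the Laplace transform of the part of $\mu$ at $x_j$. The equations at $\pm\omega$ give $M_1=M_2=0$ whenever $\sin\omega(x_2-x_1)\ne0$. Hence $\mu=0$.

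\medskip
\emph{Part 2.} Suppose first that $T$ contains an interval. We use the series of \citet{Tychonoff}. Take a smooth $\chi\not\equiv0$, compactly supported inside that interval, with $\sup|\chi^{(k)}|\le C^{k+1}(k!)^{3/2}$ (a Gevrey bump function). For real $l$ the series
\[
\chi_l=\sum_{k\ge0}\frac{(-2)^kl^{2k+1}}{(2k+1)!}\chi^{(k)}
\]
converges uniformly, and integration by parts gives
\[
\int e^{-\omega^2v/2}\chi_l(v)\,dv=\frac{\sin\omega l}{\omega}\int e^{-\omega^2v/2}\chi(v)\,dv.
\]
For distinct $x_1,x_2,x_3\in\I$ we have
\[
e^{i\omega x_1}\sin\omega(x_3-x_2)+e^{i\omega x_2}\sin\omega(x_1-x_3)+e^{i\omega x_3}\sin\omega(x_2-x_1)=0.
\]
Therefore the measure
\begin{equation}\label{threepoint}
\delta_{x_1}\otimes\chi_{x_3-x_2}\,dv+\delta_{x_2}\otimes\chi_{x_1-x_3}\,dv+\delta_{x_3}\otimes\chi_{x_2-x_1}\,dv
\end{equation}
is null, and none of its three terms is zero.

Suppose now that $T$ has empty interior, and let $\mu$ be null on $\I\times T$. Take $0<\alpha<\beta$ with $[\alpha,\beta]\cap T=\emptyset$. With $\varphi_v$ the $N(0,v)$ density, put
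\[
W(z)=\int_{v>\beta}\varphi_v(z-x)\,d\mu(x,v).
\]
This function is entire and $|W(z)|\le Ce^{(\im z)^2/2\beta}$. Since $\mu$ is null, $W(y)=-\int_{0<v<\alpha}\varphi_v(y-x)\,d\mu$ for real $y\notin\I$. Hence
\[
|W(y)|\le Ce^{-\dist(y,\I)^2/2\alpha}\quad\text{if }\dist(y,\I)\ge\sqrt\alpha.
\]
After a reflection if necessary, there are $y_n\to+\infty$ with $a_n=\max\{1,y_n-\dist(y_n,\I)\}=o(y_n)$. On $[a_n,y_n]$ we have $\dist(y,\I)\ge y-a_n$. Fix $\gamma\in(\alpha,\beta)$. For a large fixed $K$ it follows that $|W(y)|\le Ce^{-y^2/2\gamma}$ on $[Ka_n,y_n]$. By Lemma \ref{lem:hardy}, $W\equiv0$.

Thus, for each $\omega$, the complex measure $A\mapsto\int_{v\in A}e^{i\omega x-\omega^2v/2}d\mu$ vanishes on $(\beta,\infty)$ for a dense set of $\beta>0$. It also has total mass zero, so it is the zero measure. Consequently $\int_{v\in A}e^{i\omega x}d\mu=0$ for every bounded Borel $A$ and every $\omega$, and $\mu=0$.

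\medskip
\emph{Part 3.} As in the theory of control from measurable sets \citep{AEWZ}, we work near a density point of $T$. Since $\theta(\I)<1$, there is a $K$ such that $\I$ meets both $[r,Kr]$ and $[-Kr,-r]$ for all large $r$. We can therefore choose an increasing sequence $(x_m)_{m\in\Z}$ in $\I$ with $x_0\le-1$ and $x_1\ge1$, such that $x_{m+1}/x_m\in[2,2K]$ for $m\ge1$ and $x_{m-1}/x_m\in[2,2K]$ for $m\le0$. Consecutive gaps are then comparable. So, for some $\kappa$, the quantities $L_m=x_{m+1}-x_{m-1}$ and $R_m=\min(x_m-x_{m-1},x_{m+1}-x_m)$ satisfy
\[
R_m\ge1,\qquad R_{m\pm1}\le L_m\le\kappa R_m.
\]
Put $\lambda=1/(4\kappa^2)$, and choose $0<\delta\le1/8$ so small that
\begin{equation}\label{delta}
(4\delta)^{\lambda/\log8}\le e^{-1-2C_0\kappa^2}.
\end{equation}

As $|T|>0$, it has a Lebesgue density point $t_*$. Choose $0<t_0\le1/6$ such that $T_1=(T-t_*)\cap[0,t_0]$ satisfies $|[0,t]\setminus T_1|\le\delta t/4$ for all $t\le t_0$. Pick $v_0\in T_1$, $v_0>0$. Let $T_2$ be $T_1$ with the open interval of length $\delta v_0/8$ centered at $v_0$ removed. That interval lies to the right of $v_0/2$, and hence
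\begin{equation}\label{half}
|T_2\cap J_t|\ge\tfrac12|J_t|,\qquad J_t=[(1-\delta)t,t],\quad0<t\le t_0.
\end{equation}
For $\psi=\psi_f$ let
\[
O=\sup_{\I\times T_2}|\psi|,\qquad N=\sup_{m\in\Z,\ 0<t\le t_0}e^{-\lambda R_m^2/t}|\psi(x_m,t)|<\infty.
\]
We claim that $N\le2O$.

Fix $m$ and $t\le t_0$, and write $w=R_m^2/t\ge6$. If $|m'-m|\le1$ and $t/2\le t'\le t$, then $\lambda R_{m'}^2/t'\le w/2$. So Lemma \ref{lem:three} applies to $x_{m-1}<x_m<x_{m+1}$ with $t_1=\tau=t/2$ and $M=Ne^{w/2}$. It gives $|H|\le2Me^{-w}$, and $|D|\le Me^{2C_0\kappa^2w}$ on the disc of radius $t/4$ about $t/2$.

Let $n=\lfloor\lambda w/\log8\rfloor$. On $|z-t/2|\le\delta t$, the Taylor polynomial of $D$ of degree $n$ about $t/2$ has error at most
\[
2Me^{2C_0\kappa^2w}(4\delta)^{n+1}\le2Me^{-w},
\]
by \eqref{delta}. Thus there is a real polynomial $q$ of degree at most $n$ with
\[
|\psi(x_m,\cdot)-q|\le4Ne^{-w/2}\quad\text{on }J_t.
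\]
The Remez inequality \citep[Section 5.1]{BE} gives $\sup_J|q|\le(4|J|/|A|)^n\sup_A|q|$ for a measurable subset $A$ of an interval $J$. By \eqref{half}, the factor for $A=T_2\cap J_t$ is at most $8^n\le e^{\lambda w}$. Therefore
\[
|\psi(x_m,t)|\le e^{\lambda w}\bigl(O+4Ne^{-w/2}\bigr)+4Ne^{-w/2}.
\]
Multiplying by $e^{-\lambda w}$ and taking the supremum, we get $N\le O+8e^{-3}N\le O+N/2$. This proves the claim.

In particular, $|\psi_f(x_0,v_0)|\le C\sup_{\I\times T_2}|\psi_f|$ for all $f$. Lemma \ref{lem:dual} gives a null measure $\delta_{(x_0,v_0)}-\nu$ on $\I\times T_1$, which is non-zero because $v_0\notin T_2$. Adding $t_*$ to all the variances preserves \eqref{null} and moves this measure into $\I\times T$.
\end{proof}

\section{On identifiability when the mean lies on a lattice}

Theorem \ref{th:ident} leaves the case $\theta(\I)<1$, $|\Sc|=0$. For a lattice the relevant object is the set of precisions
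\[
\Lambda=\{s^{-2}:s\in\Sc,\ s>0\}.
\]
A set is \emph{separated} if the distances between its points are bounded away from zero. Its upper and lower uniform densities are
\[
d^+(\Lambda)=\limsup_{r\to\infty}\sup_{p\ge0}\frac{\#(\Lambda\cap[p,p+r])}{r},\qquad
d^-(\Lambda)=\liminf_{r\to\infty}\inf_{p\ge0}\frac{\#(\Lambda\cap[p,p+r])}{r}.
\]
We use the Beurling--Kahane form of Ingham's inequality \citep{Kahane,Beurling}. If $\Lambda$ is separated and $b>\pi d^+(\Lambda)$, there is a $C$ such that, for all summable $(\alpha_p)$,
\begin{equation}\label{ingham}
\sum_{p\in\Lambda}|\alpha_p|^2\le C\int_{-b}^b\Bigl|\sum_{p\in\Lambda}\alpha_pe^{-ip\tau}\Bigr|^2d\tau.
\end{equation}
The continuation argument in the first part below is in the spirit of the Fabry--P\'olya gap theorem. The second part uses Beurling's method of limits of translates, and the third uses the classical length--area method.

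\begin{thm}\label{th:lattice}
Consider the model $\Pc(h\Z,\Sc)$, $h>0$.
\begin{enumerate}
\item If $\Lambda$ is separated and $d^+(\Lambda)<h^2/\pi$, the model is identifiable.
\item If $\Lambda$ has a separated subset with $d^->h^2/\pi$, the model is not identifiable.
\item If $\Sc=\{0\}\cup\{\sigma/\sqrt j:j=1,2,\dots\}$, $\sigma>0$, the model is identifiable if and only if $\pi\sigma^2\le h^2$.
\end{enumerate}
\end{thm}

\begin{proof}
Dividing $Y$ by $h$ divides the densities by $h^2$, so we take $h=1$.

\medskip
\emph{Part 1.} Let $\mu$ be null on $\Z\times T$. Its part at $v=0$ is the atomic part of the mixture, and so it vanishes. Fix $\xi\notin\pi\Z$ and put $c_p=\sum_me^{im\xi}\mu\{(m,1/p)\}$, so that $\sum_{p\in\Lambda}|c_p|<\infty$. By uniqueness of Fourier series, it suffices to show that all $c_p$ vanish for every such $\xi$. Define
\[
a_p=c_p\sqrt p,\qquad G(w)=\sum_{p\in\Lambda}a_pe^{-pw}\quad(\re w>0),\qquad g(y)=G(y^2/2).
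\]
On the real line $g$ is even and integrable, with Fourier transform $\sqrt{2\pi}\sum c_pe^{-\omega^2/2p}$. By \eqref{null} and evenness, this transform vanishes on $\pm\xi+2\pi\Z$. Hence the periodizations of $e^{\mp i\xi y}g(y)$ have zero Fourier coefficients, and $\sum_ke^{\pm ik\xi}g(y-k)=0$ for $y\notin\Z$. Combining the two equations eliminates the term $k=1$:
\begin{equation}\label{func}
g(y)=\sum_{k\ne0,1}\frac{\sin(k-1)\xi}{\sin\xi}\,G\bigl((y-k)^2/2\bigr),\qquad y\in\R\setminus\Z.
\end{equation}

Choose $b\in(\pi d^+(\Lambda),1)$ and $x_0\in(1/2,1)$ with $x_0^2>b$. Put $c=1-x_0$, and choose $\delta>0$ with $8\delta<c$ and $b+19\delta<x_0^2$. Let $B(r)=\sum|a_p|e^{pr}$. We show that
\begin{equation}\label{step}
B(r+\delta)\le C_1B(r)\quad\text{whenever }r\ge-\delta\text{ and }B(r)<\infty,
\end{equation}
with $C_1$ independent of $r$.

Consider the connected domain
\[
\{y:\ -1/4<\re y<x_0,\ \ \re(y^2/2)>-r-c/2\},
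\]
which contains the segment $(-1/4,x_0)$. For $y$ in it and $k\ne0,1$ we have $k^2-2k\re y\ge ck^2$, and so $\re((y-k)^2/2)>-r+c(k^2-1)/2$. Since $\inf\Lambda>0$, the right side of \eqref{func} defines an analytic function $\Psi$ there, with $|\Psi|\le CB(r)$. By \eqref{func}, $\Psi$ is even on the part of the domain where $|\re y|<1/4$. Take the square root with non-negative real part, and note that $(\re\sqrt{2w})^2=|w|+\re w$. It follows that $\Psi(\sqrt{2w})$ is analytic on the convex set
\[
\{w:\ \re w>-r-c/2,\ \ |w|+\re w<x_0^2\}.
\]
It agrees with $G$ on $(\delta,x_0^2/2)$, and hence wherever $\re w>-r$ in this set.

The set contains the disc of radius $5\delta$ about $-r+\delta+i\tau$ for every $|\tau|\le b$. Cauchy's estimate for $G^{(n)}$ at these centers, together with \eqref{ingham}, gives
\[
|a_p|p^ne^{p(r-\delta)}\le Cn!\,(5\delta)^{-n}B(r),\qquad n\ge0.
\]
Multiply by $(3\delta)^n/n!$ and sum over $n$ to get $|a_p|e^{p(r+2\delta)}\le CB(r)$. As $\sum_pe^{-p\delta}<\infty$, this proves \eqref{step}.

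Iterating from $B(-\delta)<\infty$, we obtain $|a_p|e^{p(n-1)\delta}\le C_1^nB(-\delta)$ for all $n$. So only finitely many $c_p$ are non-zero. A non-trivial finite sum $\sum c_pe^{-\omega^2/2p}$ has no zeros for large $\omega$, whereas ours vanishes on $\xi+2\pi\Z$. Hence all $c_p=0$.

\medskip
\emph{Part 2.} We begin with a growth estimate. Let $\omega_k=(k+\frac12)\pi$ and $D(z)=\sum_{k\ge0}b_ke^{-\omega_k^2z/2}$, with $(b_k)$ bounded and $|D|\le1$ on $(0,\infty)$. We claim that for every $\gamma>1$
\begin{equation}\label{type}
|D(1/p)|\le C_\gamma e^{\gamma|\im p|},\qquad|\arg p|\le\pi/4,
\end{equation}
where $C_\gamma$ does not depend on $D$. The Laplace transform of the Brownian first passage density gives, for $|\arg y|<\pi/4$,
\[
\Bigl|\sum_kb_ke^{-\omega_ky}\Bigr|=\Bigl|\int_0^\infty\frac{y}{\sqrt{2\pi t^3}}e^{-y^2/2t}D(t)\,dt\Bigr|\le\frac{|y|}{\sqrt{\re y^2}}.
\]
Fix $1<x<\sqrt\gamma$ and take $y=x+i\eta$, $|\eta|\le1$. The functions $e^{-i\omega_k\eta}$ are orthogonal on $[-1,1]$, so $|b_k|\le Ce^{x\omega_k}$. Since $\sqrt\gamma\,\omega-\omega^2r/2\le\gamma/(2r)$, we get $|D(z)|\le Ce^{\gamma/(2\re z)}$. Thus $|D(1/p)|\le Ce^{\gamma|p|/\sqrt2}$ in the sector. In particular, $D(1/p)e^{i\gamma p}$ is bounded by a constant depending only on $\gamma$ on the rays $\arg p=0$ and $\arg p=\pi/4$. The Phragm\'en--Lindel\"of principle gives \eqref{type} between these rays, and the lower half of the sector is symmetric.

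Removing a sufficiently sparse sequence from the given subset, we obtain a separated $\Lambda'\subset\Lambda$ with $d^-(\Lambda')>1/\pi$ and $\Lambda\setminus\Lambda'$ infinite. Let $T'=\{0\}\cup\{1/p:p\in\Lambda'\}\subset T$. We claim that there are a finite set $A\subset(0,1]$ and a constant $C$ such that
\begin{equation}\label{obs}
\sup_{\Z\times[0,1]}|\psi_f|\le C\sup_{\Z\times(T'\cup A)}|\psi_f|\quad\text{for all }f.
\end{equation}
Suppose not. Then there are solutions $\psi_n$ for which the left side is $1$, while $|\psi_n|\le1/n$ on $\Z\times(T'\cup\{1/n,2/n,\dots,1\})$. After an integer translation, $|\psi_n(0,t_n)|\ge1/2$ for some $t_n\in(0,1]$. Apply Lemma \ref{lem:three} to $-1<0<1$ with $t_1=0$ and $\tau=1$, and write $\psi_n(0,t)=D_n(t)+H_n(t)$. The $D_n$ are uniformly bounded on $(0,\infty)$ and have the exponents $\omega_k^2/2$. So they satisfy \eqref{type} with a common constant. We fix $\gamma$ and $d$ with $1<\gamma<\pi d<\pi d^-(\Lambda')$.

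By \eqref{type} and Cauchy's estimate, the $D_n$ are equicontinuous on compact subsets of $(0,1]$. So are the $H_n$, by their convolution form. Since $\psi_n(0,\cdot)$ is small on finer and finer grids, it follows that $p_n=1/t_n\to\infty$. Along a subsequence, $D_n(1/(p_n+z))$ converges locally uniformly to an entire function $Q$ with $|Q(z)|\le Ce^{\gamma|\im z|}$.

Because $|H_n(1/p)|\le2e^{-p/2}$, we have $|Q(0)|\ge1/2$, and $|D_n(1/p)|\le1/n+2e^{-p/2}$ for $p\in\Lambda'$, $p\ge1$. For every sufficiently large fixed $r$, the sets $\Lambda'-p_n$ eventually have at least $2dr$ uniformly separated points in $[-r,r]$. Hence $Q$ has at least $2dr$ zeros there. Jensen's formula now gives $2dr\le2\gamma r/\pi+O(1)$ as $r\to\infty$. This contradiction proves \eqref{obs}.

It remains to remove the auxiliary set $A$. We may assume $A\cap T'=\emptyset$. Let $l=\#A$, and choose distinct $v_0,\dots,v_l\in(T\cap(0,1])\setminus(T'\cup A)$. By \eqref{obs} and Lemma \ref{lem:dual} there are null measures $\mu_j=\delta_{(0,v_j)}-\nu_j$ with $\nu_j$ on $\Z\times(T'\cup A)$. The restrictions of the $\nu_j$ to $\Z\times A$ are $l+1$ vectors of length $l$ over the convolution ring $\ell^1(\Z)$.

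Over a commutative ring with $1\ne0$, such vectors are linearly dependent. (If they are not all zero, take a non-zero minor of maximal order, adjoin one more vector, and use the cofactors as coefficients.) Thus there are $u_j\in\ell^1(\Z)$, not all zero, for which $\sum_ju_j*\mu_j$ vanishes on $\Z\times A$, the convolution being in the mean. This measure is null and is carried by $\Z\times T$. It is non-zero, since its restriction to $\Z\times\{v_j\}$ is $u_j$.

\medskip
\emph{Part 3.} Here $\Lambda=\{j/\sigma^2\}$ has density $\sigma^2$, so only the case $\pi\sigma^2=1$ remains. Define $G$ and $g$ as in Part 1, and index the coefficients by $j$, so that $G(w)=\sum_{j\ge1}a_je^{-\pi jw}$. The derivation of \eqref{func} did not use the density assumption. We must show that $G\equiv0$. The function $G$ has period $2i$, and summability of the $c_p$ gives
\begin{equation}\label{apriori}
|G(w)|\le C(\re w)^{-1/2},\qquad|G'(w)|\le C(\re w)^{-3/2}.
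\end{equation}

Both sides of \eqref{func} are analytic in the open square with vertices $0$, $1\pm i$, $2$, so the identity holds there. For $n\ge1$ and $|\eta|<1$ let
\[
o_n(\eta)=\tfrac12\bigl(g(n+i\eta)-g(n-i\eta)\bigr)=-i\sum_ja_je^{-\pi j(n^2-\eta^2)/2}\sin(\pi jn\eta).
\]
At $y=1+i\eta$, equation \eqref{func} becomes
\begin{equation}\label{odd}
o_1(\eta)=-\sum_{n\ge2}\frac{\sin n\xi}{\sin\xi}\,o_n(\eta).
\end{equation}
Hence $o_1$ extends to a $C^1$ function on $[-1,1]$ with $o_1(\pm1)=0$. Write
\[
g_1(\eta)=g(1+i\eta)=G\bigl(\tfrac12(1-\eta^2)+i\eta\bigr)=e_1(\eta)+o_1(\eta),
\]
where $e_1$ is even. By \eqref{apriori}, $J=\int_{-1}^1|e_1||o_1'|\,d\eta$ is finite.

On the cylinder $\mathbb C/2i\Z$, with $\eta=\im w\in[-1,1]$, put
\[
\En(u)=\iint_{\re w>\max\{u,(1-\eta^2)/2\}}|G'(w)|^2\,dA(w),\qquad0\le u\le\tfrac12,
\]
where $dA$ is area measure. We first show that $\En(0)\le J$. For small $u>0$, the boundary of this region has two pieces. One is the parabolic arc $|\eta|\le\eta_u=\sqrt{1-2u}$. The other is a vertical segment $\Gamma_u$ of length $2(1-\eta_u)\le3u$. We have $-\En'(u)=\int_{\Gamma_u}|G'|^2|dw|$, so \eqref{apriori} gives $\En(u)=O(1/u)$.

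By Green's formula, $\En(u)=\frac12\im\oint\bar G\,dG$. On the arc, parity and an integration by parts give
\[
\tfrac12\Bigl|\im\int_{-\eta_u}^{\eta_u}\bar g_1g_1'\Bigr|
=\tfrac12\Bigl|\im\int_{-\eta_u}^{\eta_u}(\bar e_1o_1'+\bar o_1e_1')\Bigr|\le J+O(\sqrt u),
\]
because $o_1(\eta_u)=O(u)$ and $e_1(\eta_u)=O(u^{-1/2})$. The values of $G$ at the ends of $\Gamma_u$ differ by $2o_1(\eta_u)$. Subtracting the initial value from $\bar G$, we therefore get
\[
\tfrac12\Bigl|\int_{\Gamma_u}\bar G\,dG\Bigr|\le\tfrac14\Bigl(\int_{\Gamma_u}|dG|\Bigr)^2+O(\sqrt u)\le-\tfrac34u\,\En'(u)+O(\sqrt u).
\]
Suppose $J<J'<\En(0)$. Then $0<\En(u)-J'\le-\frac34u\,\En'(u)$ for all small $u$. So $u^{4/3}(\En(u)-J')$ is positive and non-increasing near $0$, which contradicts $\En(u)=O(1/u)$. Hence $\En:=\En(0)\le J<\infty$.

We now bound $J$ by $\En$, using norms in $L^2(-1,1)$. Split $\En=\En_1+\En_2$, where
\[
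\En_2=\En(\tfrac12)=\pi\sum_jj|a_j|^2e^{-\pi j}.
\]
Then $\|G(\frac12+i\,\cdot)\|^2\le2\En_2/\pi$. Also, $g_1(\eta)$ differs from $G(\frac12+i\eta)$ by the integral of $G'$ over a horizontal segment of length at most $1/2$. Consequently
\[
\|e_1\|\le\|g_1\|\le\sqrt{2\En_2/\pi}+\sqrt{\En_1/2}\le\sqrt{(2/\pi+1/2)\En}\le1.1\sqrt\En.
\]
Differentiate \eqref{odd}, and use $|a_j|\le e^{\pi j/2}\sqrt{\En/(\pi j)}$ and $|\sin n\xi|\le n|\sin\xi|$:
\[
\sup|o_1'|\le\sqrt{\pi\En}\sum_{n\ge2}n\sqrt{n^2+1}\sum_{j\ge1}\sqrt j\,e^{-\pi j(n^2-2)/2}\le0.22\sqrt{\pi\En}.
\]
For the numerical bound, replace $\sqrt j$ by $j$. The term $n=2$ is then $2\sqrt5\,e^{-\pi}/(1-e^{-\pi})^2<0.212$, and the other terms sum to less than $0.001$. Altogether,
\[
\En\le J\le\|e_1\|\,\|o_1'\|\le1.1\cdot0.22\sqrt{2\pi}\,\En\le0.61\,\En.
\]
So $\En=0$ and $G\equiv0$.
\end{proof}

\section{The generalized maximum likelihood estimator}

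Suppose $0\in\Sc\ne\{0\}$. Let $Y_1,\dots,Y_n$ be independent copies of $Y$, with law $F$ and empirical distribution $\mathbb F_n$. An observation in $\I$ can be fitted by an atom, and an observation outside $\I$ cannot. Following \citet{Ritov}, we write the likelihood with respect to Lebesgue measure plus the counting measure on the observations in $\I$. A GMLE is then a maximizer $\hat\Pi_n$ over $\Pc(\I,\Sc)$ of
\[
\sum_{Y_i\in\I}\log\Pi\{(Y_i,0)\}+\sum_{Y_i\notin\I}\log f_\Pi(Y_i),\qquad
f_\Pi(y)=\int_{s>0}\varphi_{s^2}(y-x)\,d\Pi(x,s).
\]
Ritov's inconsistency is caused by the atoms. The next theorem shows that in an identifiable model there is no other cause. Its second part uses the concavity argument of \citet{Pfanzagl}.

\begin{thm}\label{th:gmle}
Suppose $0\in\Sc\ne\{0\}$ and $\Pc(\I,\Sc)$ is identifiable. Let $\Pi$ be the true mixing distribution.
\begin{enumerate}
\item A GMLE exists, and every GMLE satisfies $\hat\Pi_n(A\times\{0\})=\mathbb F_n(A\cap\I)$.
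\item If $|\I|=0$, then $\hat\Pi_n\to\Pi$ weakly, almost surely.
\item If $|\I|>0$ and $\Pi(S>0)>0$, then almost surely no subsequence of $\hat\Pi_n$ converges weakly to $\Pi$.
\end{enumerate}
\end{thm}

\begin{proof}
For $y\notin\I$, the function $(x,s)\mapsto\varphi_{s^2}(y-x)$, set to zero at $s=0$, belongs to $C_0(\I\times\Sc)$. Hence $Q\mapsto f_Q(y)$ is continuous on the set $\mathcal Q$ of sub-probability measures on $\I\times\Sc$. This set is compact and metrizable in the vague topology. So $\sum_{Y_i\notin\I}\log f_Q(Y_i)$ has a maximizer $\hat Q_n$. If the sum is non-empty, rescaling shows that $\hat Q_n$ is a probability on $\{s>0\}$.

The log-likelihood is a sum of three terms. They depend, respectively, on the mass of $\{s=0\}$ and on the conditional laws given $s=0$ and given $s>0$. Maximizing them separately gives
\[
\hat\Pi_n=\mathbb F_n|_\I\otimes\delta_0+\mathbb F_n(\I^c)\,\hat Q_n.
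\]
This proves the first part. Under the assumptions of the third part,
\[
\hat\Pi_n(S=0)\to F(\I)=\Pi(S=0)+\int_\I f_\Pi>\Pi(S=0).
\]
Since $\{s=0\}$ is closed, the third part follows from the portmanteau theorem.

Let $|\I|=0$. Then $\mathbb F_n|_\I\otimes\delta_0$ converges to the restriction of $\Pi$ to $\{s=0\}$, and we may assume $\Pi(S>0)>0$. The observations outside $\I$ are a sample from $f_0=f_{Q_0}$, where $Q_0=\Pi(\cdot\mid S>0)$. Put $r_Q=(f_Q-f_0)/(f_Q+f_0)$. Comparing $\hat Q_n$ with $(\hat Q_n+Q_0)/2$, we obtain
\[
\sum_{Y_i\notin\I}r_{\hat Q_n}(Y_i)\ge\sum_{Y_i\notin\I}\log\bigl(1+r_{\hat Q_n}(Y_i)\bigr)\ge0.
\]
The functions $r_Q$ are bounded by $1$ and continuous in $Q$, so the strong law holds uniformly over $\mathcal Q$. Almost surely, every limit point $Q$ of $\hat Q_n$ thus satisfies
\[
0\le2\int r_Qf_0=\Bigl(\int f_Q-1\Bigr)-\int\frac{(f_Q-f_0)^2}{f_Q+f_0}.
\]
Hence $f_Q=f_0$ almost everywhere and $Q$ is a probability on $\{s>0\}$. Identifiability gives $Q=Q_0$. Finally, vague convergence of probabilities to a probability is weak convergence.
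\end{proof}

\section{Examples and remarks}

\begin{example}
Let $\Sc\subset[0,1]$ be a Cantor set of positive measure that contains $0$. The model is identifiable for $\I=[-c,c]$, for $\I=(-\infty,0]$ and for $\I=\{\pm k!:k\ge1\}$, since $\theta(\I)=1$ in each case. The GMLE is inconsistent in the first two cases and consistent in the third. For $\I=\{\pm2^k:k\ge1\}$ we have $\theta(\I)=1/3$ and the model is not identifiable, although each half of this set gives an identifiable model.
\end{example}

\begin{example}
An integer $X$ is measured $N$ times with independent $N(0,\sigma^2)$ errors, and only the average is reported. The joint law of $(X,N)$ is unknown. By Theorem \ref{th:lattice} it is identifiable if and only if
\[
\sigma\le1/\sqrt\pi\approx0.564.
\]
It makes no difference whether $N=\infty$ is allowed, because a null measure on $\Z\times T$ has no mass at $v=0$. In the identifiable range the GMLE is consistent. If $X$ is known to be non-negative, Theorems \ref{th:ident} and \ref{th:gmle} give identifiability and consistency for every $\sigma$.
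\end{example}

\begin{remark}\label{rem:sym}
Suppose $\I=-\I$. Theorems \ref{th:ident} and \ref{th:lattice} hold unchanged in Ritov's class $\Pc^*(\I,\Sc)$, in which $X$ is symmetric given $S$. To see this, add to each of our null measures its reflection in $x$. We only need the sum to be non-zero. In \eqref{threepoint}, use the points $(-a,0,a)$, or $(-a,a,b)$ with $0<a<b$; the term at $0$, respectively $b$, survives. In Part 3 of Theorem \ref{th:ident}, the mass at variance $t_*+v_0$ survives. On the lattice, first translate the measure so that it is not odd. This is possible because a finite measure that is odd about every lattice point is periodic, and hence zero.

In particular, $\Pc^*([-c,c],\Sc)$, $c>0$, is identifiable exactly when $\Sc$ has empty interior. Part 2 of Theorem 1 in \citet{Ritov} omits this condition. Its proof passes from $\sum_kA_k(\omega)/(\omega-k\pi/c)=0$ to $A_k\equiv0$, but comparing poles gives only $A_k(k\pi/c)=0$.
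\end{remark}

\begin{remark}
Theorem \ref{th:ident} decides every pair with $\theta(\I)=1$ or $|\Sc|>0$. We do not have a criterion for all the remaining pairs. Theorem \ref{th:lattice} shows that such a criterion must be quantitative, since multiplying $\Sc$ by a constant can change the answer.
\end{remark}

\end{document}
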